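# On the barriers of metastable states: the two-group ansatz at finite group size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-group ansatz reproduces the Bray–Moore count of TAP solutions when the group size $y$ is sent to infinity. In this letter we ask what it counts at finite $y$. We treat the Sherrington–Kirkpatrick model at any temperature below $T_c$, in the annealed white average ($m=0$), with a vanishing random field as a regulator. For all small $b>0$, we prove that the ansatz gives the exact complexity of nearby, non-collinear pairs of TAP solutions that obey Plefka's condition and differ in free energy by $Nb$. The group size $y$ is the Legendre conjugate of $b$. The same exponent is attained by pairs made of a minimum and the saddle that sets its escape barrier. As $b\to0$ the complexity lies below the Bray–Moore value by an explicit positive multiple of $b^{2/3}$.

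---

The number of solutions of the TAP equations tells us how many metastable states a mean-field spin glass has, but not how long they can last. For that one needs to count the barriers of a given height. We shall see that this information is contained in a classical replica computation, in a parameter that is usually sent to infinity.

Bray and Moore (BM) computed the average number of TAP solutions of the Sherrington–Kirkpatrick (SK) model [1] and recovered it from their two-group ansatz [2]. Parisi and Potters [3] connected this with Monasson's real replicas [4]. One splits $m$ replicas into groups of sizes $y$ and $m-y$ and lets $y\to\infty$; then $m$ is conjugate to the free energy. They left the meaning of the two groups open. It was later found that the BM solutions have a soft mode and come in minimum–saddle pairs [5,6]. Müller, Leuzzi and Crisanti [7] argued that the two groups represent a minimum and a saddle at distance $O(1/y)$, which merge in the limit. Their picture is our starting point. For the SK model, however, it has to our knowledge been used only at $y=\infty$ [7,8], where barriers are subextensive [9]. Extensive barriers have been counted by other means in the spherical $p$-spin model [10]. The rigorous Kac–Rice studies of TAP solutions [11,12] do not count barriers.

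Here we keep $y$ finite and prove that it is conjugate to the barrier. No ansatz is assumed: the two-group form of the optimum is derived, at every temperature below $T_c$. The result is limited to the annealed average, to $m=0$ and to small extensive barriers, and it counts pairs rather than distinct minima. For a typical sample it gives only an upper bound, by Markov's inequality.

Fix $\beta>1$. Let $J$ be a GOE matrix with off-diagonal variance $1/N$. Let $\xi$ be an independent vector of independent centred Gaussians of variance $N^{-1/2}$. In units of the temperature, the TAP free energy of the magnetizations $x_i=\tanh h_i$ is

$$
F(x)=-\frac\beta2\,x\cdot Jx-\xi\cdot x+\sum_i(h_ix_i-\log2\cosh h_i)-\frac{N\beta^2}{4}\Big(1-\frac{|x|^2}{N}\Big)^2. \tag{1}
$$

The field $\xi$ serves only to make the joint law of two gradients nondegenerate. Plefka's condition [13] is $\beta^2N^{-1}\sum_i(1-x_i^2)^2\le1$.

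For a pair $(x^+,x^-)$ put $Q_{jk}=x^j\cdot x^k/N$, with $j,k\in\{+,-\}$, and $d^2=Q_{++}+Q_{--}-2Q_{+-}$. Let $\mathcal N(b,\eta)$ be the number of pairs of critical points of $F$, both obeying Plefka's condition, such that

$$
d\le d_0,\qquad \det Q\ge\eta,\qquad |F(x^-)-F(x^+)-Nb|\le\eta N. \tag{2}
$$

The *escape barrier* of $x^+$ is the least height above $F(x^+)$ that a path from $x^+$ must reach in order to descend to the level $F(x^+)-Nb$. Let $\mathcal N^*(b,\eta)$ count those pairs for which, in addition, $x^+$ is a minimum, $x^-$ is a saddle of index one, and the escape barrier is within $\eta N$ of $Nb$.

Let $\gamma_Q$ be the centred Gaussian law with covariance $\beta^2Q$. For two groups of sizes $(y_+,y_-)=(y,-y)$, the replica functional, Eq. (2) of [3], is

$$
S(y,Q)=\frac{\beta^2}4\Big[\sum_jy_j(1-Q_{jj})^2-\sum_{jk}y_jy_kQ_{jk}^2\Big]+\log\int\prod_j(2\cosh h_j)^{y_j}\,d\gamma_Q(h). \tag{3}
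$$

Write $\nu_{y,Q}$ for the probability law proportional to $\prod_j(\cosh h_j)^{y_j}d\gamma_Q$. A *two-group saddle point at barrier $b$* is a pair $(y,Q)$, with $y\ne0$ and $Q$ positive definite, such that $\partial_QS=0$, $\partial_yS=b$, $d\le d_0$, and both marginals of $\nu_{y,Q}$ obey Plefka's condition.

**Theorem.** *For every $\beta>1$ there are $d_0,b_0>0$ such that, for $0<b<b_0$,*

$$
\lim_{\eta\to0}\lim_{N\to\infty}\frac1N\log\mathbb E\,\mathcal N(b,\eta)=\Sigma(b):=\max\,[\,S(y,Q)-yb\,]. \tag{4}
$$

*The maximum is over two-group saddle points at barrier $b$, and the inner limit may be read as either $\limsup$ or $\liminf$. The same formula holds for $\mathcal N^*$. Wherever $\Sigma$ is differentiable, $\Sigma'(b)=-y$ at the maximum. As $b\to0$,*

$$
\Sigma_0-\Sigma(b)\sim\frac32\Big(\frac{c_*}6\Big)^{1/3}b^{2/3},\qquad y\sim\Big(\frac{c_*}{6b}\Big)^{1/3}. \tag{5}
$$

*Here $\Sigma_0>0$ is the BM complexity and $c_*>0$. Both are defined in Lemma 2.*

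We first solve a variational problem for the law of the fields, and at the end we show that it governs the count.

Let $\nu$ be a law for $h=(h_j)$, with one or two components, finite entropy and finite second moments. Denote its averages by $\langle\cdot\rangle$, and put $x_j=\tanh h_j$ and $s_j=1-x_j^2$. Define

$$
Q=\langle xx^T\rangle,\quad \chi=\operatorname{diag}\langle s_j\rangle,\quad U=\langle xh^T\rangle,\quad W=U-\beta^2\chi Q=:\beta^2QYQ .
$$

With KL the relative entropy, set

$$
\Sigma_{1,2}(\nu)=\frac{\operatorname{tr}(Q^{-1}W)^2}{4\beta^2}-\mathrm{KL}(\nu|\gamma_Q),\qquad
f_j=\langle\log2\cosh h_j\rangle-\frac{W_{jj}}2+\frac{\beta^2\chi_j^2}4 . \tag{6}
$$

The subscript of $\Sigma$ is the number of components. A two-component law is *admissible* if $W$ is symmetric and $\beta^2\langle s_\pm^2\rangle\le1$. Its barrier is $b(\nu)=f_+-f_-$. Convergence of laws will mean weak convergence together with convergence of the first absolute moments. Then $Q,W,f_j$ are continuous, and $\Sigma_1,\Sigma_2$ are upper semicontinuous where $Q>0$.

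Put $\hat y=\operatorname{diag}(y,-y)$. For symmetric $W$, completing the square gives

$$
\Sigma_2(\nu)+y\,b(\nu)=S(y,Q)+\frac{\beta^2}4\operatorname{tr}\big((Y-\hat y)Q\big)^2-\mathrm{KL}(\nu|\nu_{y,Q}). \tag{7}
$$

For $y\neq0$, Gaussian integration by parts shows that $\partial_QS=0$ is equivalent to $\langle xx^T\rangle=Q$ under $\nu_{y,Q}$. In that case $Y=\hat y$ and $\partial_yS=b(\nu_{y,Q})$. Every two-group saddle point therefore gives an admissible law with $\Sigma_2=S-yb$. We must show that the best admissible law is of this kind.

The first lemma adapts to pairs the observation of [5,6] that a broken symmetry forces a zero mode. With $\mathbf e_j$ the coordinate vectors, define the quadratic forms

$$
\begin{aligned}
\mathcal H_j(\mathbf a,\boldsymbol\lambda)&=\langle s_j(\mathbf a\cdot h+\boldsymbol\lambda\cdot x)^2\rangle-2\boldsymbol\lambda\cdot Q\mathbf a-\mathbf a\cdot K_j\mathbf a,\\
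K_j&=W+\beta^2\chi_jQ-2\beta^2Q\mathbf e_j\mathbf e_j^TQ .
\end{aligned} \tag{8}
$$

**Lemma 1.** *Let $\nu$ be a local maximum of $\Sigma_2$ under the constraints $W=W^T$ and $b(\nu)=b$. Then there are a number $y$, a symmetric matrix $\Lambda$ and a matrix $M$ with $M+M^T=Y-\hat y$, such that*

$$
d\nu\propto\exp\big(x\cdot Mh+\tfrac12x\cdot\Lambda x\big)\,d\nu_{y,Q}. \tag{9}
$$

*The $j$-th rows of $M$ and $\Lambda$ form a vector in the kernel of $\mathcal H_j$. The same holds, with $y=0$, at a local maximum of $\Sigma_1$.*

*Proof.* The first variations of the two constraints are linearly independent modulo constants: neither is constant, and only one contains $\log\cosh$. So there are Lagrange multipliers, $y$ for $b$ and an antisymmetric matrix $\Omega$ for $W$. The Lagrangian is the entropy plus a smooth function of finitely many moments, so $\nu$ is the Gibbs law of its linearization. This is (9). Differentiation in $U$ gives $M=\frac12(Y-\hat y)+\Omega$, and differentiation in $Q$ gives

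$$
\Lambda=Q^{-1}\big(\langle hh^T\rangle(\beta^2Q)^{-1}-1\big)-\beta^2\big(YQY+\chi M+M^T\chi+\hat y\chi-2\operatorname{diag}(MQ)\big).
$$

Put $u_j=s_j(Mh+\Lambda x)_j$. For a test function $\phi$, integration by parts in (9) reads

$$
\langle\phi\,h^T\rangle(\beta^2Q)^{-1}=\langle\nabla\phi^T\rangle+\langle\phi\,x^T\rangle(\hat y+M)+\langle\phi\,u^T\rangle. \tag{10}
$$

The choice $\phi=x$ gives $\langle xu^T\rangle=QM^T$. The choice $\phi=h$, inserted in the formula for $\Lambda$, gives

$$
\langle hu^T\rangle=Q\Lambda+WM^T+\beta^2QM^T\chi-2\beta^2Q\operatorname{diag}(MQ).
$$

The $j$-th columns of these two identities are the kernel equations of $\mathcal H_j$. ∎

For one component we write $t=\tanh h$, $s=1-t^2$, $q=\langle t^2\rangle$ and $v=\beta^2q$. The letter $z$ denotes an independent standard Gaussian.

**Lemma 2.** *Let $\Sigma_0$ be the supremum of $\Sigma_1$ under Plefka's condition. Then $\Sigma_0>0$, and every maximizing sequence has a subsequence converging to a maximizer. Each maximizer obeys Plefka's condition strictly and has density*

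$$
p\propto\exp(-h^2/2v+aht+\lambda t^2/2),\qquad a,\lambda>0 .
$$

*With $g=ah+\lambda t+\sqrt\lambda\,z$, it satisfies*

$$
c:=\langle tsg^3\rangle-3\beta^2\langle tsg\rangle\langle s^2g^2\rangle\ \ge\ \lambda^2\big(\beta^{-2}-\langle s^2\rangle\big)>0. \tag{11}
$$

*We write $c_*$ for the minimum of $c$ over the maximizers.*

*Proof.* Compare $\nu$ with the law for which $h-\mu t=\sqrt v\,z$. For $\mu\le0$ this gives

$$
\mathrm{KL}(\nu|\gamma_q)\ge\frac{\mu W}v-\frac{\mu^2}{2\beta^2}+\langle\mu s+\log(1-\mu s)\rangle. \tag{12}
$$

The last term is at least $-\mu^2\langle s^2\rangle/2$. Taking $\mu=W/2q$, we see that $\Sigma_1\le0$ whenever $W\le0$ and Plefka's condition holds.

To prove positivity take $\mu\ge0$, and let $h$ be the solution of $h-\mu t=\sqrt{v'}z$ that has the sign of $z$. Since $|h|$ increases with $\mu$ and with $v'$, the equation $\beta^2\langle s^2\rangle=1$ defines a continuous function $v'(\mu)$, which decreases to $0$ at a finite value of $\mu$. At $\mu=0$ the Poincaré inequality gives $\beta^2q<v'$. On the other hand, Plefka's condition always implies $q\ge1-1/\beta$. Hence $v'=\beta^2q$ for some $\mu>0$. For this law (12) holds as an equality, and its last term is less than $-\mu^2/2\beta^2$. Therefore

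$$
\Sigma_1>\big(W/2\beta q-\mu/\beta\big)^2\ge0 .
$$

We now maximize $\Sigma_1$ over $\{W\ge0\}$, ignoring Plefka's condition. Put $\rho^2=\langle h^2\rangle/v$. Cauchy–Schwarz and the Gaussian entropy bound give

$$
W/\beta q\le\rho-\beta(1-q),\qquad \mathrm{KL}(\nu|\gamma_q)\ge\tfrac12(\rho-1)^2 .
$$

So $W\ge0$ and $\Sigma_1>0$ force $\rho$ to be bounded and $q>1-1/\beta$. This gives compactness and the existence of a maximizer. It has $W>0$, because $\Sigma_1>0$.

Lemma 1 now gives the stated density, with $a=W/2vq>0$. Put $\bar g=ah+\lambda t$ and $u=s\bar g$. The definition of $a$ and the kernel equations read

$$
U=v\chi+2avq,\qquad\langle tu\rangle=aq,\qquad\langle hu\rangle=aU+\lambda q-2avq. \tag{13}
$$

The middle equation says $\lambda\langle t^2s\rangle=a\langle t(t-hs)\rangle$, so $\lambda>0$. Equation (10) with $\phi=u$, combined with (13), gives

$$
\lambda\big(\beta^{-2}-\langle s^2\rangle\big)=\langle u^2\rangle-a^2q=\langle(u-at)^2\rangle>0. \tag{14}
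$$

Thus Plefka's condition holds strictly, and the two maximization problems have the same maximizers.

For (11) we compute the second variation of $\Sigma_1$ under the transport $h\mapsto h+\tau\bar g(h)$. Put $r=\langle h^2\rangle$. Up to a constant, $\Sigma_1$ is the entropy plus

$$
\frac{(U/q-\beta^2(1-q))^2}{4\beta^2}-\frac r{2\beta^2q}-\frac12\log q .
$$

By (13), $\dot q=2aq$, $\dot U=2aU+2\lambda q-2avq$ and $\dot r=2ar+2\lambda U$. The Hessian of the displayed function in this direction is

$$
2a^2+4a\lambda\chi+2\lambda^2/\beta^2+8a^3vq .
$$

The entropy contributes $-\langle\bar g'^2\rangle=-a^2-2a\lambda\chi-\lambda^2\langle s^2\rangle$. The second derivatives of the moments contribute $\langle\bar g^2(\log p)''\rangle$, where $(\log p)''=-1/v+2as+\lambda s^2-2tu$. By (13), (14) and (10) with $\phi=\bar g$, this equals

$$
-a^2-2a\lambda\chi-\lambda^2\langle s^2\rangle-2a^3vq-2\langle ts\bar g^3\rangle .
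$$

Equations (13) and (14) also give $c=\langle ts\bar g^3\rangle-3a^3vq$. The three contributions therefore add up to $2\lambda^2(\beta^{-2}-\langle s^2\rangle)-2c$, which cannot be positive at a maximum. Finally, $c$ is continuous on the compact set of maximizers, so $c_*$ is attained. ∎

To connect this with the large-$y$ limit, we use the parametrization of [3],

$$
Q_{\pm\pm}=Q_{+-}\pm A/y+B/y^2,\qquad P:=Q_{+-}+B/2y^2 ,
$$

and write $h_\pm=h\pm g/2y$. Under $\gamma_Q$ the pair $(h,g)$ has law $\gamma_{\tilde Q}$, where $\tilde Q=\begin{pmatrix}P&A\\A&2B\end{pmatrix}$. The exponent $y(\log\cosh h_+-\log\cosh h_-)$ is bounded by $|g|$ and equals $gt-tsg^3/12y^2+O(|g|^5/y^4)$. Hence, locally uniformly in $\tilde Q>0$ and together with first derivatives in $\tilde Q$,

$$
\begin{aligned}
S&=S_\infty(\tilde Q)-\frac{\langle tsg^3\rangle-6\beta^2AB}{12y^2}+O(y^{-4}),\\
S_\infty&=-\beta^2\big[A(1-P)+\tfrac12A^2+PB\big]+\log\int e^{gt}d\gamma_{\tilde Q}.
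\end{aligned} \tag{15}
$$

The average here has weight $e^{gt}\gamma_{\tilde Q}$. The function $S_\infty$ is the annealed BM functional at $m=0$, as in Eq. (5) of [3]. Its stationarity equations are

$$
(P,A,2B)=(\langle t^2\rangle,\langle tsg\rangle,\langle s^2g^2\rangle).
$$

Given a maximizer from Lemma 2, define $\tilde Q_*$ by $(P,A,2B)=(q,\,aq,\,a^2q+\lambda/\beta^2)$. Completing the square shows that the pair $(h,g)$ of that lemma has law proportional to $e^{gt}\gamma_{\tilde Q_*}$. By (13) and (14), $\tilde Q_*$ is stationary and $S_\infty(\tilde Q_*)=\Sigma_0$. So $\Sigma_0$ is the BM value, and the correction in (15) equals $-c/12y^2$ at $\tilde Q_*$.

**Lemma 3.** *For all small $b>0$ there is an admissible law with barrier $b$, with $d=O(b^{1/3})$, and with*

$$
\Sigma_2\ge\Sigma_0-\tfrac32(c_*/6)^{1/3}b^{2/3}(1+o(1)).
$$

*Proof.* Let $\Delta$ denote the value at $+$ minus the value at $-$, and put $\Delta q=Q_{++}-Q_{--}$. When $W$ is symmetric, $W_{++}-W_{--}=\sum_j(W_{j+}-W_{j-})$. This turns the barrier into the error of a trapezoidal rule:

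$$
b(\nu)=\big\langle\Delta\log\cosh h-\tfrac12(x_++x_-)\Delta h\big\rangle-\tfrac14\beta^2d^2\Delta q. \tag{16}
$$

Take $(h,g)$ from a maximizer with $c=c_*$. Put $\varphi=hs-t+2vts$, and let $\nu$ be the law of

$$
h_\pm=h\pm(g+\vartheta\varphi)/2y .
$$

The function $y(W_{+-}-W_{-+})$ is smooth in $(1/y,\vartheta)$ and even in $1/y$. At $1/y=0$ it equals $\langle\varphi g\rangle+\vartheta\langle\varphi^2\rangle$, and $\langle\varphi g\rangle=0$ by (13). The implicit function theorem gives $\vartheta=O(y^{-2})$ for which $W$ is symmetric. For large $y$ the law $\nu$ is then admissible. By (16), $b(\nu)\sim c_*/6y^3$, so every small $b$ is reached.

This law has $\tilde Q=\tilde Q_*+O(y^{-2})$. In the rescaled variables, $\nu$ and $\nu_{y,Q}$ have uniformly Gaussian tails. The logarithm of their density ratio is $O(y^{-2}(1+|h|+|g|)^3)$, so their relative entropy is $O(y^{-4})$. Equations (7) and (15), with the stationarity of $\tilde Q_*$, give

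$$
\Sigma_2\ge\Sigma_0-\frac{c_*}{12y^2}-yb-O(y^{-4})=\Sigma_0-\frac{c_*+o(1)}{4y^2}.
$$

Eliminating $y$ proves the claim. ∎

The main step is to show that any close pair which does comparably well has this same shape.

**Lemma 4.** *Fix $L$, and consider a sequence of admissible laws with $d\to0$, $0<b\le1$ and $\Sigma_2\ge\Sigma_0-Lb^{2/3}$. Their second moments are bounded. Along a subsequence there are a maximizer from Lemma 2 and positive numbers $\delta\asymp d$ such that:*

* *$(h_-,\Delta h/\delta)$ converges weakly to $(h,g)$, and $(\Delta x/\delta)^2$ is uniformly integrable;*
* *$b\sim c\,\delta^3/6$ and $\det Q\asymp\delta^2$;*
* *both forms $\mathcal H_\pm$ are eventually nondegenerate.*

*Proof.* Write $h,t,s,q$ for the quantities of the $-$ component, and $\nu_-$ for its law. Decompose

$$
x_+=(1+\alpha)t+\varepsilon n,\qquad h_+=(1+\alpha)h+\ell t+\beta\varepsilon\zeta,
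$$

where $\alpha,\ell$ and $\varepsilon>0$ are numbers, $\langle tn\rangle=\langle t\zeta\rangle=0$ and $\langle n^2\rangle=1$. Then $d^2=\alpha^2q+\varepsilon^2$ and $\det Q=q\varepsilon^2$.

In the $Q$-orthonormal basis corresponding to $(t/\sqrt q,n)$, the matrix $W$ has diagonal entries $W_{--}/q$ and $\beta\omega$, where $\omega=\langle n\zeta\rangle-\beta\chi_+$. Its off-diagonal entry is $\ell\sqrt q/\varepsilon$. The chain rule for relative entropy produces a term $\ell^2q/2\beta^2\varepsilon^2$, which cancels the off-diagonal contribution. We obtain

$$
\Sigma_2=\Sigma_1(\nu_-)+\frac{\omega^2}4-I, \tag{17}
$$

where $I$ is the mean relative entropy of $\zeta$, given $h$, with respect to a standard Gaussian.

We have $|\omega|\le\langle\zeta^2\rangle^{1/2}+\beta$ and $I\ge\frac12(\langle\zeta^2\rangle^{1/2}-1)^2$. Since $\Sigma_1(\nu_-)\le\Sigma_0$, both $\langle\zeta^2\rangle$ and $\omega$ are bounded. Then $\Sigma_1(\nu_-)$ is bounded below, and the same argument bounds $\langle h^2\rangle$. The symmetry of $W$ gives $\langle t\,\Delta h\rangle=\langle h\,\Delta x\rangle+O(d)=O(d)$. Hence $\alpha,\ell,\varepsilon$ are all $O(d)$.

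*A lower bound on $I$.* Put $s'=\operatorname{sech}^2((1+\alpha)h+\ell t)$. At fixed $h$, the variable $n$ is a function of $\zeta$, with

$$
n(\zeta)=n(0)+\beta s'\zeta+O(d\zeta^2).
$$

Introduce the complex number $w=\frac12(\omega+i|\omega|/\sqrt3)$. For every real $n$ we have $|\zeta-wn|\ge|\zeta|/2$. Replacing $n(\zeta)$ by its linear part therefore changes $e^{-|\zeta-wn|^2/2}$ by at most $C|w|d\,\zeta^2e^{-\zeta^2/16}$. It follows that

$$
\log\int e^{-|\zeta-wn(\zeta)|^2/2}\frac{d\zeta}{\sqrt{2\pi}}\le-\log|1-w\beta s'|+C|w|d .
$$

The Gibbs variational principle now gives

$$
I\ge(\omega+\beta\chi_+)\operatorname{Re}w-\tfrac12|w|^2+\langle\log|1-w\beta s'|\rangle-C|w|d .
$$

On the rays $\arg Z=\pi/6$ and $\arg Z=5\pi/6$, the function $\log|1-Z|+\operatorname{Re}(Z+Z^2/2)$ is nonnegative. Indeed, it vanishes at $0$ and has radial derivative $|Z|^2\operatorname{Im}Z/|1-Z|^2$. Apply this to $Z=w\beta s'$, and use $\chi_+=\langle s'\rangle+O(d)$ and $\langle s'^2\rangle=\langle s^2\rangle+O(d)$. The result is

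$$
I-\frac{\omega^2}4\ge\frac{\omega^2}{12}\big(1-\beta^2\langle s^2\rangle\big)-C|\omega|d. \tag{18}
$$

*Control of cubic terms.* Let $\hat s$ be the maximum of $\operatorname{sech}^2$ between $h_-$ and $h_+$, attained at $\hat h$. Since $|\Delta h|\le Cd(1+|\hat h|+|\zeta|)$, we have

$$
(1+|\hat h|)\,\hat s\,|\Delta h|^k\le Cd^k(1+|\zeta|)^k,\qquad k=1,2,3. \tag{19}
$$

The integrand in (16) is at most $C\hat s\min(|\Delta h|^3,|\Delta h|^2)$ in modulus. It is therefore bounded by $Cd^3\Psi$, where

$$
\Psi=\min\{(1+|\zeta|)^3,\ (1+|\zeta|)^2/d\}.
$$

In particular $b=O(d^2)$ tends to zero. Apply the Gibbs variational principle to $\frac d8\Psi\,1_{|\zeta|\ge R}$. This gives

$$
\langle\Psi\,1_{|\zeta|\ge R}\rangle\le 8I/d+\epsilon(R), \tag{20}
$$

where $\epsilon(R)$ is finite, independent of $d$, and tends to $0$ as $R\to\infty$. Taking $R=0$, we get $b\le C(d^3+d^2I)$.

By (17) and (18), $\Sigma_1(\nu_-)\to\Sigma_0$. Along a subsequence $\nu_-$ converges to a maximizer, for which Plefka's condition is strict. Since $I-\omega^2/4\le Lb^{2/3}$, inequality (18) then gives $\omega^2+I\le C(d^2+b^{2/3})$. Together with the bound on $b$, this yields

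$$
b=O(d^3),\qquad \omega=O(d),\qquad I=O(d^2).
$$

By (20), $\Psi$ is uniformly integrable, and by (19) so is $(\Delta x/d)^2$. By Pinsker's inequality, $\zeta$ becomes a standard Gaussian independent of $h$.

*The limit.* Pass to a subsequence along which $(\alpha,\ell,\beta\varepsilon)/d\to(\alpha',\ell',\sigma)$. In law, $\Delta h/d$ tends to $g'=\alpha'h+\ell't+\sigma z$, and $\Delta x/d$ tends to $sg'$.

The relation $\langle t\,\Delta x\rangle=\alpha q$ becomes $\langle tsg'\rangle=\alpha'q$. Comparing with (13), we find $(\alpha',\ell')=\varrho(a,\lambda)$ for some $\varrho$. The two expressions for $d^2$ give

$$
1=\varrho^2\langle u^2\rangle+\sigma^2\langle s^2\rangle=\varrho^2a^2q+\sigma^2/\beta^2 .
$$

By (14), $\sigma^2=\varrho^2\lambda$, and so $\varrho\neq0$. Set $\delta=\varrho d$. Then $(h_-,\Delta h/\delta)$ converges to $(h,g)$, and $\det Q\asymp\delta^2$. Equation (16) and uniform integrability give $b/\delta^3\to c/6$. Since $b$ and $c$ are positive, $\delta>0$.

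*Nondegeneracy.* Use the basis

$$
V_1=\big(\tfrac{\mathbf e_+-\mathbf e_-}\delta,0\big),\quad V_2=(\mathbf e_j,0),\quad V_3=(0,\mathbf e_j),\quad V_4=\big(0,\tfrac{\mathbf e_+-\mathbf e_-}\delta\big),
$$

and put $R_j=s_j\Delta h-\Delta x$. Substitution in (8) gives the first row of $\mathcal H_\pm$:

$$
\frac{\langle R_\pm\Delta h\rangle\pm\frac32\beta^2d^2\Delta q+\frac12\beta^2d^4}{\delta^2},\quad
\frac{\langle R_\pm h_\pm\rangle+O(d^2)}\delta,\quad
\frac{\langle R_\pm x_\pm\rangle}\delta,\quad
\frac{\langle R_\pm\Delta x\rangle}{\delta^2}.
$$

We have $|R_\pm|\le C\hat s\min(|\Delta h|^2,|\Delta h|)$, and $R_\pm/\delta^2\to\mp tsg^2$ in law. By (19) and the uniform integrability of $\Psi$, the first entry is $\mp c\,\delta(1+o(1))$ and the others are $O(\delta)$.

The block spanned by $V_2,V_3,V_4$ converges. In the limit, by (13), the vector $aV_2+\lambda V_3$ pairs to zero with $V_2$ and $V_3$. Its pairing with $V_4$ is $\langle u^2\rangle-a^2q>0$. In the basis $(aV_2+\lambda V_3,V_3,V_4)$ the limiting block thus has determinant $-(\langle u^2\rangle-a^2q)^2\langle st^2\rangle\ne0$. Hence $|\det\mathcal H_\pm|\asymp\delta$. ∎

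We can now solve the variational problem. Take $L=3(c_*/6)^{1/3}$, and let $\mathcal G$ be the set of admissible laws with $d\le d_0$, $0<b\le1$ and $\Sigma_2\ge\Sigma_0-Lb^{2/3}$. By Lemma 4, applied to a sequence of would-be counterexamples, we can fix $d_0$ so small that throughout $\mathcal G$ the following hold:

* second moments are bounded, and $\det Q\asymp d^2\asymp b^{2/3}$;
* Plefka's condition is strict for both components;
* both forms $\mathcal H_\pm$ are nondegenerate.

In particular, the part of $\mathcal G$ where $b$ lies in a compact subinterval of $(0,1]$ is compact.

Fix a small $b$, and maximize $\Sigma_2$ over admissible laws with $d\le d_0$ and barrier $b$. By Lemma 3 we may restrict to $\mathcal G$. So the maximum is attained, and every maximizer has $d<d_0$. Lemma 1 applies, and nondegeneracy forces $M=\Lambda=0$.

The maximizer is therefore $\nu_{y,Q}$, with $Y=\hat y$. In particular

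$$
W_{--}=\beta^2yq^2(2\alpha+\alpha^2).
$$

Let $b\to0$ along a subsequence as in Lemma 4. Then $W_{--}\to2a\beta^2q^2$ and $\alpha/\delta\to a$, so $y\delta\to1$. Thus $y\ne0$ for small $b$, the pair $(y,Q)$ is a two-group saddle point, and the maximum equals the number $\Sigma(b)$ of (4).

Since the constraints are independent, a curve of admissible laws parametrized by $b$ passes through the maximizer. At the maximizer it has $d\Sigma_2/db=-y$. This gives $\Sigma'(b)=-y$ wherever the derivative exists.

Along the same subsequence $\tilde Q\to\tilde Q_*$, and (15) gives $\nabla S_\infty(\tilde Q)=O(y^{-2})$. The function $S_\infty$ is real analytic. Near $\tilde Q_*$, Łojasiewicz's inequality [14] therefore gives $|S_\infty-\Sigma_0|\le C|\nabla S_\infty|^{1+\epsilon}$ for some $\epsilon>0$. Consequently

$$
\Sigma(b)=S-yb=\Sigma_0-\frac{c+o(1)}{4y^2},\qquad b\sim\frac c{6y^3}.
$$

We have $c\ge c_*$, and Lemma 3 forces equality. This proves (5), without any assumption that the BM maximizer is unique.

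Next we identify the two solutions.

**Lemma 5.** *Let $b$ be small and let $\nu_{y,Q}$ be a maximizer. Draw the pairs $(h_i^+,h_i^-)$ independently from it, and condition the disorder on $\nabla F(x^\pm)=0$. With probability tending to one, $x^+$ is a minimum, $x^-$ has index one, the eigenvalues of both Hessians stay away from $0$ as $N\to\infty$, and the escape barrier is $Nb+o(N)$.*

*Proof.* Constants in this proof do not depend on $b$. We now regard $n$ and $\zeta$ as vectors in $\mathbb R^N$. Since $\tilde Q$ stays in a compact set of positive definite matrices, the empirical moments of $\zeta$ and of $\Delta h/\delta$ are bounded.

Under the conditioning $|\xi|=o(\sqrt N)$; see the discussion after (23) below. The TAP equations then give

$$
\beta Jn=\beta\zeta+\beta^2\chi_+n+O(1)\,x^-+o(\sqrt N).
$$

On the orthogonal complement of $x^-$ and $n$, the matrix $J$ is still GOE. Hence $\|J\|\le C$.

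Consider the curve $x^\tau=\tanh(h^-+\tau\Delta h)$ for $-1\le\tau\le2$, and put $\phi(\tau)=F(x^\tau)/N$. We have $\phi'(0)=\phi'(1)=0$, $b_N:=\phi(0)-\phi(1)\to b$, and $|\phi''''|\le C\delta^4$. Hermite interpolation gives

$$
\phi(\tau)=\phi(1)+b_N(1-\tau)^2(1+2\tau)+O(\delta^4)\,\tau^2(1-\tau)^2. \tag{21}
$$

The vector $\nabla F(x^\tau)$ vanishes at $\tau=0,1$, and its second derivative has norm $O(\delta^2\sqrt N)$. The same bound therefore holds for this vector and for its first derivative.

We claim that there are $c_1,\rho_0>0$ with the following property. For all $\tau$, and all $w\perp x^-$ with $|w|\le\rho_0\sqrt N$ and $x^\tau+w$ in the cube,

$$
F(x^\tau+w)-F(x^\tau)-\nabla F(x^\tau)\cdot w\ge c_1|w|^2-o(N). \tag{22}
$$

We follow the comparison method of [15]. Write $w=kn+w'$ with $w'\perp n$, and fix $k$ and $|w'|=r\sqrt N$. Put $\rho^2=k^2+r^2$. Up to $o(N)$, the left side of (22) is

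$$
D(w)+\tfrac12N\rho^2(\beta^2\chi_-+\epsilon)-\beta k\,\zeta\cdot w-\tfrac12\beta\,w'\cdot Jw' .
$$

Here $D$ is the first-order Taylor remainder of the entropy term of (1), and $\epsilon$ denotes a quantity that tends to $0$ with $b$ and $\rho_0$.

On the sphere $|w'|=r\sqrt N$, the increments of $\frac12w'\cdot Jw'$ are dominated by those of $r\,z\cdot w'$, where $z$ is a standard Gaussian vector. By the Sudakov–Fernique inequality, this replacement can only lower the expected minimum. Next subtract $\frac\kappa2(|w|^2-N\rho^2)=0$, with $0<\kappa\le\frac12$, and minimize over each coordinate freely. With $Z_i=\beta k\zeta_i+\beta rz_i$, site $i$ contributes at least

$$
-\frac{s_iZ_i^2}{2(1-\kappa s_i)}-C|Z_i|^3 .
$$

As $b\to0$, the variable $\zeta$ becomes an independent standard Gaussian. The expected minimum is thus at least

$$
\frac{N\rho^2}2\Big[\kappa-\kappa\beta^2\Big\langle\frac{s^2}{1-\kappa s}\Big\rangle-\epsilon\Big]-o(N).
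$$

By the strict Plefka condition, the bracket is positive if we take first $\kappa$ and then $b,\rho_0$ small. Gaussian concentration and a net in $(\tau,k,r)$ prove (22). The same argument, with $D$ replaced by $\sum_iw_i^2/2s_i$, gives $\nabla^2F(x^\pm)\ge c_1$ on $(x^-)^\perp$.

The tangent $\dot x=\partial_\tau x^\tau$ is transverse to this hyperplane, because $\dot x\cdot x^-\sim N\delta aq>0$. At $x^\pm$ we have

$$
\dot x\cdot\nabla^2F\,\dot x=N(\pm6b+O(\delta^4)),\qquad|\nabla^2F\,\dot x|=O(\delta^2\sqrt N).
$$

Since $b\asymp\delta^3$, a Schur complement gives the stated indices and spectral gaps.

By (21), the path from $\tau=1$ to $\tau=-1$ peaks at $x^-$ and ends below $F(x^+)-3Nb$. So the escape barrier is at most $Nb_N$. Conversely, consider the tube of points $x^\tau+w$ with $0\le\tau\le2$ and $w$ as in (22). By (21) and (22), $F\ge F(x^+)-CN\delta^4$ inside it, so an escape path must leave it. On the face $\tau=0$ we have $F\ge F(x^-)-o(N)$. On the face $\tau=2$ and on the side wall we have $F\ge F(x^+)+4Nb$. This proves the matching lower bound. ∎

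It remains to count. The Kac–Rice formula [16] expresses $\mathbb E\mathcal N$ and $\mathbb E\mathcal N^*$ as integrals over $(x^+,x^-)$. The integrand is the density of the two gradients at zero, times the conditional mean of $\prod_j|\det\nabla^2F(x^j)|$ on the event being counted.

Let $\langle\cdot\rangle$ now denote the empirical average over sites, and put

$$
\theta_j=h_j+\beta^2\chi_jx_j,\qquad T=\langle x\theta^T\rangle=W+\beta^2(\chi Q+Q\chi).
$$

The TAP equations are $\beta Jx^j+\xi=\theta^j$. Split $J$ along the span of $x^\pm$ and its complement. One finds that $(\beta Jx^+,\beta Jx^-)$ lives on the hyperplane $T=T^T$, where its density at $\theta$ is

$$
\exp\Big(\frac N{4\beta^2}\operatorname{tr}(Q^{-1}T)^2+O(\log N)\Big)\prod_i\gamma_Q(\theta_i). \tag{23}
$$

The missing direction is supplied by $\xi\cdot(x^+-x^-)=N(W_{+-}-W_{-+})$. On $\det Q\ge\eta$, the Gaussian integration over $\xi$ multiplies (23) by

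$$
\exp\big[-C_NN^{3/2}(W_{+-}-W_{-+})^2+O\big(\sqrt N(1+\langle|h|^2\rangle)\big)\big],
$$

with $C_N$ bounded away from $0$ and $\infty$.

By Bessel's inequality, the first factor of (23) cancels at most half of the Gaussian exponent. Moreover $|\det\nabla^2F|\prod_is_i\le C^N(1+\|J\|)^N$. We may therefore restrict to bounded $\langle|h|^2\rangle$ and to $W_{+-}-W_{-+}=o(1)$. There $|\xi|=o(\sqrt N)$ except with superexponentially small conditional probability, and the TAP equations give $F(x^j)=-Nf_j+o(N)$.

Conditionally, each Hessian is $\operatorname{diag}(1/s_i)+\beta^2\chi_j-\beta J'$, with $J'$ a GOE matrix, plus a perturbation of bounded rank. We use Pastur's equation [17] for its limiting spectral law. It says that the mean of $1/(E+\tau)$ over the eigenvalues $E$ is

$$
G=\langle(1/s_j+\kappa)^{-1}\rangle,\qquad\text{where}\quad\tau=\kappa+\beta^2(G-\chi_j).
$$

Under Plefka's condition, $\tau$ increases from $0$ as $\kappa$ does, and the law is supported on $[0,\infty)$. Integrating in $\tau$, the mean of $\log(E+\tau)$ is $\langle\log(1/s_j+\kappa)\rangle+\beta^2G^2/2$. At $\tau=0$ we get the familiar determinant

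$$
e^{N\beta^2\chi_j^2/2+o(N)}\prod_is_i^{-1}. \tag{24}
$$

To justify its use, replace $\log|E|$ by $\log\max(|E|,\tau)$ and let $\tau\to0$ after $N\to\infty$. The trace of this function is $O(1/\tau)$-Lipschitz in the underlying standard Gaussians, and the bounded-rank term changes it negligibly. By Gaussian concentration, the product of the two factors (24) is an upper bound for the conditional mean of the two determinants. On the event of Lemma 5 the truncation has no effect, so there it is also a lower bound.

Now change variables from $x$ to $h$, which cancels the factors $s_i^{-1}$, and substitute $\theta=h+\beta^2\chi x$ in (23). The integrand becomes

$$
\exp\Big(\frac N{4\beta^2}\operatorname{tr}(Q^{-1}W)^2+o(N)\Big)\prod_i\gamma_Q(h_i).
$$

For the upper bound, divide the range of $Q$ into small cells and apply Sanov's theorem and Varadhan's lemma. Sanov's theorem holds in our topology because Gaussian laws have all exponential moments [18]. Thus $\limsup N^{-1}\log\mathbb E\mathcal N$ is at most the supremum of $\Sigma_2$ over admissible laws with $d\le d_0$ and $|b(\nu)-b|\le\eta$. By the compactness property of $\mathcal G$, this supremum tends to $\Sigma(b)$ as $\eta\to0$.

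For the lower bound, restrict the integral to typical samples from a maximizer $\nu_{y,Q}$. These obey (2) for small $\eta$, and they obey Plefka's condition. The central limit theorem gives $W_{+-}-W_{-+}=O(N^{-1/2})$, so the field costs only $e^{O(\sqrt N)}$. Lemma 5 and the law of large numbers then give

$$
\liminf_{N\to\infty} \frac1N\log\mathbb E\mathcal N^*\ge\Sigma_2(\nu_{y,Q})=\Sigma(b).
$$

Since $\mathcal N^*\le\mathcal N$, the theorem is proved.

For orientation we add a formal expansion, which is not part of the theorem. To leading order in $\epsilon=1-1/\beta$, equations (13) and (14) give

$$
a\simeq\tfrac23\epsilon,\qquad\lambda\simeq\tfrac43\epsilon^2,\qquad c\simeq\tfrac{32}{27}\epsilon^6 .
$$

If $b\to0$ is taken first, then

$$
\Sigma(b)\simeq\tfrac8{81}\,\epsilon^6-\big(\tfrac23\big)^{1/3}\epsilon^2\,b^{2/3}.
$$

At every temperature below $T_c$, the curve $\Sigma(b)$ reaches the BM value with infinite slope. Since $-y$ is the slope, this explains why the BM count is recovered in the limit $y\to\infty$.
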